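# Dimension-Free Tracking Rates for Gaussian-Process Bandits under Isometric Drift on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Gaussian-process bandits with the intrinsic Matérn-$\nu$ kernel on a compact $d$-dimensional Riemannian manifold. The unknown reward is carried around by an unknown sequence of isometries, at speed at most $v\le1$ per round. With $\alpha=\min(\nu,2)$, we prove that the minimax dynamic regret is

$$T^{(\nu+d)/(2\nu+d)}+T\,v^{\alpha/(2\alpha+1)}$$

up to a factor $T^{o(1)}$, which is polylogarithmic when the motions commute. The exponent of the drift term does not depend on the dimension. For Matérn-$5/2$ this term is $Tv^{2/5}$, whereas the optimal variation-budget bounds give $Tv^{5/(15+2d)}$. No unimodality is assumed, and the algorithm does not know $v$.

We also obtain matching bounds when the reward deforms as it moves and arm switches are charged. Finally, we show that the dimension returns if only the average speed is bounded. The main tool is an entropy-increment construction that lets a learner lock onto an arbitrary moving function with $T^{o(1)}$ queries.

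## I. Introduction

In a Gaussian-process (GP) bandit, a learner maximises an unknown element of a reproducing-kernel Hilbert space (RKHS) from noisy evaluations [3]. For the Matérn-$\nu$ kernel in dimension $d$, the optimal regret is $T^{(\nu+d)/(2\nu+d)}$ up to logarithms [4], [5]. If the reward changes with total sup-norm variation $B_T$, the additional regret is

$$B_T^{\nu/(3\nu+d)}\,T^{(2\nu+d)/(3\nu+d)}. \tag{1}$$

On Euclidean domains, the lower bound in (1) is due to Cai and Scarlett [8] and to Iwazaki and Takeno [9], and the upper bound to [9]. Dorn, Chen and Xie [1] study the same rate on compact manifolds. They treat isometric group actions and switching costs as separate topics.

The hard instances behind (1) repeatedly erase a peak and grow another one far away. On the arm spaces of [1] there is a different natural kind of change, in which the landscape keeps its shape and the frame moves.

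**Engineering motivation: Doppler shifts and rotating terminals.** The arm spaces of [1], [2] include $\mathbb S^2$, $\mathrm{SO}(3)$ and $\mathbb T^d$. A phase combiner has reward $|\sum_ke^{\mathrm i\theta_k}c_k|^2$ on $\mathbb T^d$. Drift in the phases of the channel coefficients $c_k$ translates this function, and only changes in their moduli deform it. Likewise, turning a terminal in a fixed environment rotates the reward over panel orientations.

This raises two questions.

1. What is the price of moving the reward by isometries? Does it suffer from the curse of dimensionality in (1)?
2. Can a learner stay near the top of a moving multimodal landscape without repeating the global search?

The difficulty in the second question is that errors accumulate. Suppose the near-optimal set is a thin winding ridge that slopes gently downwards. A local search of accuracy $h$ keeps the learner on the ridge, but may lose $h$ in height at each step. Once the loss is noticeable, the summit can be far away.

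### Contributions

**(C1) Tight rate for rigid drift (Corollary 3).** Motion at speed $v$ costs $Tv^{\alpha/(2\alpha+1)}$, up to a subpolynomial factor, for every $\nu>0$. For $\nu>1$ this motion can have variation of order $vT$, so (1) gives only $Tv^{\nu/(3\nu+d)}$. The new exponent is strictly better in every dimension.

**(C2) Motion, deformation and switching together (Theorems 1 and 2).** Only the change of shape is charged at the rate (1). The bounds continue to match for every switching cost $\lambda\ge0$.

**(C3) Locking onto a moving function (Theorem 5).** Starting from one good arm, we build a distribution over arms whose score drops under every displacement of a certain size. If some displacement fails to lower the score, we average the distribution with its displaced copy. This raises the entropy, so it cannot happen often. Local search on the final score does not accumulate error.

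**(C4) The speed limit is needed (Proposition 4).** For a transitive group, a bound on the average speed alone allows regret $Tv^{\nu/(2\nu+d)}$.

### Comparison with existing bounds

The analyses in [1], [7]–[9] measure change by norms of $f_{t+1}-f_t$, which do not separate motion from deformation. Related work treats significant shifts in Lipschitz bandits [10] and costly movement in non-stationary kernel bandits [15]. Tracking by local search goes back at least to Dupač [11]. It is studied for unimodal bandits in [12] and for convex bandits in [13], where the shape assumption supplies the restoring force. In [14] and the quotient model of [1], the group leaves the reward invariant, whereas here it moves the reward. To our knowledge, minimax rates for isometric drift have not been studied before.

Several ingredients are borrowed:

- bump and block constructions [4], [7];
- random search for a mobile hider [18];
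- barycentric spanners [19] and local polynomial bandits [20];
- testing a run against its promised regret [21].

The principle that a small entropy increment forces near-invariance is classical for random walks on groups [16]. Our Gaussian construction was suggested by the stationarity equations of Gaussian variational inference [17]. The new step is to use these last two ideas to build a tracker.

### Outline

Section II sets up the model and Section III states the results. Section IV proves the lower bounds. Section V proves the locking theorem, and Section VI turns it into a bandit algorithm. Section VII lists open problems.

## II. Preliminaries

### A. Riemannian-manifold setup

Let $\mathcal M$ be a smooth, compact, connected Riemannian $d$-manifold without boundary, with distance $d_{\mathcal M}$. Let $G$ be a closed group of isometries, with identity $e$. It is a compact Lie group [23], and we denote its dimension by $D$. The metric

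$$\rho(a,b)=\sup_xd_{\mathcal M}(ax,bx)$$

is invariant under left and right multiplication, and hence under inversion.

Fix a Euclidean norm on the Lie algebra that dominates the sup norm of the corresponding Killing field. Then $\rho(\exp\xi,e)\le\|\xi\|$. Following the flow from a point where the field is largest gives $\rho(\exp\xi,e)\gtrsim\|\xi\|$ for small $\xi$. Thus every $a$ near $e$ equals $\exp\xi$ with $\|\xi\|\lesssim\rho(a,e)$. It follows that a $\rho$-ball of radius $r\le1$ has Haar measure $\asymp r^D$.

We also use Glaeser's inequality [22]. On $\mathcal M$ or $\mathbb R^d$,

$$q\ge0,\quad\|\nabla^2q\|_\infty\le A\quad\Longrightarrow\quad\sqrt q\ \text{ is }\sqrt{A/2}\text{-Lipschitz}. \tag{2}$$

Indeed, Taylor's formula along a geodesic gives $0\le q-s|\nabla q|+As^2/2$ for all $s$, so $|\nabla q|^2\le2Aq$.

### B. Intrinsic Matérn kernel

For $\nu>0$, the intrinsic Matérn kernel [6] with length scale $\kappa$ and amplitude $\sigma_f$ has RKHS norm

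$$\|f\|=\sigma_f^{-1}\bigl\|(2\nu/\kappa^2-\Delta_{\mathcal M})^{\nu/2+d/4}f\bigr\|_{L^2}.$$

This norm is invariant under isometries and equivalent to the norm of $H^{\nu+d/2}(\mathcal M)$. Let $\mathcal F_B$ be its ball of radius $B$. After rescaling rewards by a constant, we may assume $|f|\le1$ for all $f\in\mathcal F_B$.

### C. GP bandit problem with isometric drift

Before play, an adversary fixes *shapes* $F_t\in\mathcal F_B$ and *frames* $g_t\in G$ with

$$\rho(g_t,g_{t+1})\le v,\qquad\sum_{t<T}\|F_{t+1}-F_t\|_\infty\le B_T. \tag{3}$$

The reward function in round $t$ is $f_t=F_t\circ g_t^{-1}$. The learner picks $\theta_t\in\mathcal M$ and sees only $r_t=f_t(\theta_t)+\omega_t$. The noises $\omega_t$ are independent $\mathcal N(0,\sigma_n^2)$ variables. The regret with switching cost $\lambda\ge0$ is

$$R_T=\sum_{t=1}^T\bigl(\max f_t-f_t(\theta_t)\bigr)+\lambda\sum_{t=2}^T\mathbf 1\{\theta_t\ne\theta_{t-1}\}.$$

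Let $R_T^*$ be the infimum over randomised algorithms of the supremum of $\mathbb E R_T$ under (3). The case $v=\lambda=0$ is the variation-budget model of [1].

### D. Notation conventions

The constants $c,C,T_0$, and those implied by $\lesssim$ and $\asymp$, depend only on $\mathcal M,G,\nu,\kappa,\sigma_f,B,\sigma_n$. A dyadic number is one of $1,\frac12,\frac14,\dots$. Total variation is $\mathrm{TV}(P,P')=\sup_E|P(E)-P'(E)|$. We write

$$\alpha=\min(\nu,2),\qquad\bar B=B_T/T,\qquad\tau(h)=h^{-2}+\lambda/h.$$

Thus $\tau(h)$ is roughly the time needed to measure one arm to accuracy $h$ and to amortise one switch at cost $h$ per round.

## III. Main Results

**Assumption (Manifold, group and kernel).** The setting is that of Section II, with $D\ge1$, $\nu,B,\sigma_n>0$ and $T\ge T_0$. The parameters $v,B_T,\lambda\ge0$ are arbitrary and may depend on $T$.

Define

$$h_*=\min\Bigl\{1,\ T^{-\frac{\nu}{2\nu+d}}+\bar B^{\frac{\nu}{3\nu+d}}+v^{\frac{\alpha}{2\alpha+1}}+(\lambda/T)^{\frac{\nu}{\nu+d}}+(\lambda\bar B)^{\frac{\nu}{2\nu+d}}+(\lambda v)^{\frac{\alpha}{\alpha+1}}\Bigr\}. \tag{4}$$

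The first three terms are the per-round prices of the initial search, of deformation and of motion. The last three are their switching counterparts.

### A. Lower bound

**Theorem 1 (Lower bound under isometric drift).** $R_T^*\ge c\,Th_*$.

### B. Matching upper bound

**Theorem 2 (Upper bound with unknown speed).** There is an algorithm that uses $T,B_T,\lambda$ but not $v$, and that satisfies

$$\mathbb E R_T\le\Lambda_T\,Th_*$$

under (3) for every $v$. Here $\Lambda_T=T^{C/\log\log T}$. If the identity component of $G$ is commutative, one can take $\Lambda_T=(\log T)^C$.

Setting $B_T=\lambda=0$ gives the headline rate.

**Corollary 3 (Rigid drift).** If $B_T=\lambda=0$ and $v\le1$, then

$$c\ \le\ \frac{R_T^*}{T^{(\nu+d)/(2\nu+d)}+Tv^{\alpha/(2\alpha+1)}}\ \le\ \Lambda_T.$$

### C. Average speed versus maximal speed

**Proposition 4 (Path-length budgets).** Let $G$ act transitively, and let $B_T=\lambda=0$ and $v\le1$. If the speed limit in (3) is weakened to $\sum_t\rho(g_t,g_{t+1})\le vT$, the minimax regret is at least $c\,Tv^{\nu/(2\nu+d)}$.

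This is polynomially larger than the drift term of Corollary 3 whenever $d>\max(1,\nu/2)$.

### D. Numerical specialisations

For Matérn-$5/2$ under rigid drift, the exponents are as follows.

| $\mathcal M$ | $G$ | Drift term from (1) | Drift term in Corollary 3 | Stationary exponent kept up to speed |
|---|---|---|---|---|
| $\mathbb S^2$ | $\mathrm{SO}(3)$ | $Tv^{5/19}$ | $Tv^{2/5}$ | $T^{-25/28}$ |
| $\mathrm{SO}(3)$ | $\mathrm{SO}(3)$ | $Tv^{5/21}$ | $Tv^{2/5}$ | $T^{-25/32}$ |
| $\mathbb T^d$ | $\mathbb T^d$ | $Tv^{5/(15+2d)}$ | $Tv^{2/5}$ | $T^{-25/(20+4d)}$ |

For $d\ge2$, the frame can therefore make polynomially many full turns without changing the regret exponent. The bound (1) gives the stationary rate only when the total motion $vT$ tends to zero.

## IV. Proof of Theorem 1

It suffices to prove the bound for each of the six terms in (4), capped at $1$.

### Step 1: Bump construction

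Let $\psi(y)=\exp\bigl(-|y|^2/(1-|y|^2)\bigr)$ for $|y|<1$, and $\psi(y)=0$ otherwise. The inequality $e^{-x}\le1/(1+x)$ gives $1-\psi(y)\ge\min(1,|y|^2)$. By (2), $\sqrt{1-\psi}$ is Lipschitz.

For $w\le1$ we have $\|\psi(\cdot/w)\|_{H^{\nu+d/2}}\lesssim w^{-\nu}$. So in a fixed chart, and for a small constant $c_0$, the bumps $c_0w^\nu\psi((y-y_0)/w)$ belong to $\mathcal F_B$.

Hence, for every small $h$, there are functions $F^1,\dots,F^N\in\mathcal F_B$ with disjoint supports and range $[0,h]$, where $N\asymp h^{-d/\nu}$ and $N\ge8$. Put $F^0=0$.

### Step 2: The four terms without motion

Consider a block of $W\le c_1N\tau(h)$ rounds, where $c_1$ is a small constant. Let the reward be $F^0$ with probability $1/2$, and otherwise uniform on $F^1,\dots,F^N$. Write $P_i$ for the law of play under $F^i$. We claim that the expected regret of the block is $\gtrsim Wh$.

*Case $h^{-2}\ge\lambda/h$.* For at least half of the indices $i$, the $P_0$-expected number of pulls in the support of $F^i$ is at most $2W/N$. For such $i$,

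$$\mathrm{KL}(P_0\|P_i)\le\frac{h^2W}{\sigma_n^2N}\le\frac{2c_1}{\sigma_n^2}.$$

By Pinsker's inequality, the $P_i$-expected number of these pulls is at most $W/2$. The regret under $F^i$ is thus at least $Wh/2$.

*Case $h^{-2}<\lambda/h$.* Now $Wh\le2c_1N\lambda$. If the $P_0$-expected number of supports visited is at least $N/4$, the switching cost under $F^0$ is at least $\lambda N/8\gtrsim Wh$. Otherwise, at least half of the supports are each missed with $P_0$-probability at least $1/2$. Support $i$ is missed with the same probability under $P_i$, and the regret is then at least $Wh$. This proves the claim.

Take $g_t=e$ and $W=\min(T,\lceil h/\bar B\rceil)$. Draw the shape independently on each of the $\lfloor T/W\rfloor$ complete blocks, and keep the last shape afterwards. The variation is at most $B_T$. Conditioning on the past in each block gives $R_T^*\gtrsim Th$, provided that

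$$\min(T,\,1+h/\bar B)\le c\,h^{-d/\nu}\tau(h).$$

This holds for $h=c'\min(1,x)$, where $c'$ is small and $x$ is any of the four terms of (4) that do not contain $v$.

### Step 3: A moving peak

Let $v>0$. Choose $\xi$ in the Lie algebra with $\|\xi\|=1$. Near a point where its Killing field is nonzero, take a chart $\{|y|<3w_0\}$ in which $\exp(s\xi)$ acts as $y\mapsto y+se_1$.

For $\varepsilon\le w_0$, set $w=\varepsilon$ if $\nu\le2$, and $w=w_0$ if $\nu>2$. Put

$$F=c_0w^\nu\psi(y/w),\qquad h=c_0w^{\nu-2}\varepsilon^2\asymp\varepsilon^\alpha,\qquad\Delta^s=\max F-F\circ\exp(-s\xi).$$

For $|s|,|s'|\le\varepsilon$, Step 1 gives $|\sqrt{\Delta^s}-\sqrt{\Delta^{s'}}|\lesssim\sqrt h$. Also, every point is at distance at least $\varepsilon$ from one of $\pm\varepsilon e_1$. So everywhere on $\mathcal M$,

$$(\Delta^s-\Delta^{s'})^2\lesssim h(\Delta^s+h),\qquad\Delta^{\varepsilon}+\Delta^{-\varepsilon}\ge h. \tag{5}$$

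Let $n=\lceil\varepsilon/v\rceil$ and use the frames $\exp(s\xi)$. An *excursion* lasts $3n$ rounds. In it, $s$ moves linearly from $0$ to $\pm\varepsilon$, rests there for $n$ rounds, and returns. Any sequence of excursions obeys (3).

### Step 4: The noise cost of motion

Take $\varepsilon=c\min(1,v^{1/(2\alpha+1)})$. Then $nh^2\lesssim\varepsilon^{2\alpha+1}/v+\varepsilon^{2\alpha}$, which is small when $c$ is small.

Give the excursions independent uniform signs. Conditionally on the past, let $P_\pm$ be the laws of play in one excursion, and let $R_\pm$ be its expected regrets. If $R_+\le nh$, then (5) gives

$$\mathrm{KL}(P_+\|P_-)\lesssim h(R_++nh)\lesssim nh^2,$$

so $\mathrm{TV}(P_+,P_-)\le1/2$. Integrating the second inequality of (5) against $\min(P_+,P_-)$ over the resting rounds gives $R_++R_-\ge nh/2$. The same bound is trivial if $R_+>nh$.

Hence $R_T^*\gtrsim Th$ when $T\ge3n$. When $T<3n$ we have $h\lesssim T^{-1/2}$, and Step 2 already gives this bound.

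### Step 5: The switching cost of motion

For $\lambda\le1$, the last term of (4), capped at $1$, is covered by Step 4. For $\lambda>1$, take $\varepsilon=w_0\min(1,(\lambda v)^{1/(\alpha+1)})$, so that $nh\lesssim\lambda$.

Let the signs alternate. During each pair of excursions, the learner either switches or, by (5), loses at least $nh$. Hence $R_T^*\gtrsim Th$ when $T\ge6n$. When $T<6n$ we have $h\lesssim\min(1,\lambda/T)$, and Step 2 applies. This proves Theorem 1. ∎

### Proof of Proposition 4

By transitivity, $F^1,\dots,F^N$ can be taken to be $G$-translates of one bump. The first case of Step 2 uses $F^0$ only as a reference, so it also applies to the uniform prior on these translates.

A jump between translates has $\rho$-length at most $\operatorname{diam}\mathcal M$. So blocks of length $W=\min(T,\lceil\operatorname{diam}\mathcal M/v\rceil)$ respect the budget. The requirement $W\le c_1Nh^{-2}$ holds for $h=cv^{\nu/(2\nu+d)}$. ∎

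## V. Locking onto a Moving Function

We isolate the tracking problem as a game. It involves no smoothness assumption.

**Definition (Tracking game).** Let $\Gamma$ be a group with a bi-invariant metric $\rho$. The game has known parameters $\varepsilon$ and $K$.

- An unknown measurable function $\Phi:\Gamma\to[0,1]$ is at least $7/8$ on the ball of radius $\varepsilon$ about $e$.
- Before epoch $k$, an unknown $\gamma_k\in\Gamma$ is fixed. It may depend on the past, subject to $\gamma_1=e$ and $\rho(\gamma_k,\gamma_{k+1})\le\varepsilon/K$.
- In epoch $k$ the player makes at most $K$ queries $w\in\Gamma$. Each answer is within $1/K$ of $\Phi(\gamma_k^{-1}w)$.

The player *wins* an epoch if some answer in it is at least $1/4$.

**Theorem 5 (Locking).** Fix $A\ge1$. Let $T$ be large and $T^{-A}\le\varepsilon\le1$. In each of the following cases, with $C$ sufficiently large in terms of $A$ and $\Gamma$, a randomised player wins all of the first $T$ epochs with probability at least $1-T^{-3}$.

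1. $\Gamma=G$ and $K=T^{C/\log\log T}$.
2. $\Gamma=\mathbb R^D$ with its Euclidean metric, $\Phi$ vanishes outside the ball of radius $T^A$, and $K=(\log T)^C$.

### Step 1: Probes and locks

A *probe* is a probability measure $\mu$ on $\Gamma$. Write $a\mu$ for its left translate, and define its *score* by

$$\Psi(a)=\int\Phi(aw)\,\mu(dw).$$

In epoch $k$, the player can estimate $\Psi(\gamma_k^{-1}u)$ for any chosen $u$. It averages the answers at $uw_i$ for $O(\eta^{-2}\log T)$ independent samples $w_i\sim\mu$. If $1/K\le\eta/2$, Hoeffding's inequality bounds the error by $\eta$, except with probability $T^{-5}$. There are at most $KT\le T^2$ estimates, so we assume from now on that all of them are accurate.

A *length* for $\mu$ is a function $|\cdot|$ on $\Gamma$, known to the player, with

$$|e|=0,\qquad|a^{-1}|=|a|,\qquad|ab|\le|a|+|b|,\qquad\mathrm{TV}(a\mu,\mu)\le|a|.$$

The last property gives

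$$|\Psi(ab)-\Psi(a)|\le|b|. \tag{6}$$

A *configuration* consists of a probe, a length, numbers $0<16\eta\le\delta\le1$, and a finite $\eta$-net $U$ of $\{|a|\le4\delta\}$. That is, $U$ lies in this ball, and every $b$ in the ball has some $a\in U$ with $|b^{-1}a|\le\eta$.

A configuration is a *lock* if:

- **(L1)** $\Psi(e)\ge1/2$;
- **(L2)** $\Psi(b)<\Psi(e)-3\eta$ whenever $\delta<|b|\le4\delta$;
- **(L3)** $|a|\le\eta$ whenever $\rho(a,e)\le\varepsilon/K$.

### Step 2: A lock is never lost

Suppose a lock is found in epoch 1. The player maintains $u_k\in\Gamma$, starting from $u_1=e$, with the invariant

$$|\gamma_k^{-1}u_k|\le\delta.$$

In epoch $k+1$, put $z=\gamma_{k+1}^{-1}u_k$. By bi-invariance, $(\gamma_k^{-1}u_k)^{-1}z$ is within $\varepsilon/K$ of $e$. So (L3) gives $|z|\le\delta+\eta$.

The player estimates $\Psi(za)$ for every $a\in U$ with $|a|\le2\delta$. It selects the $a$ with the largest estimate and sets $u_{k+1}=u_ka$.

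Some $a_0\in U$ has $|za_0|\le\eta$. It is a candidate, because $|a_0|\le\delta+2\eta$. By (6), $\Psi(za_0)\ge\Psi(e)-\eta$. The selected element therefore satisfies

$$\Psi(za)\ge\Psi(e)-3\eta,\qquad|za|\le4\delta.$$

By (L2), $|za|\le\delta$, which restores the invariant. The largest estimate is at least $1/2-2\eta\ge1/4$, so the epoch is won.

### Step 3: Testing a configuration

In epoch 1, the player estimates $\Psi(e)$, and also $\Psi(a)$ for each $a\in U$ with $|a|\ge\delta/2$. Call such an $a$ *free* if its estimate is at least the estimate of $\Psi(e)$ minus $6\eta$. A free element satisfies

$$\Psi(a)\ge\Psi(e)-8\eta,\qquad\delta/2\le|a|\le4\delta. \tag{7}$$

If no element is free, every tested $a$ has $\Psi(a)<\Psi(e)-4\eta$. Each $b$ with $\delta<|b|\le4\delta$ is within $\eta$ of a tested element, so (6) gives (L2).

It remains to show that free elements can be used up without losing much score. All of this takes place in epoch 1, which is won by (L1).

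### Step 4: Compact groups, by entropy increment

Let $\mathsf m$ be the Haar probability measure. Let $\mu_0$ have density proportional to $(1-\rho(w,e)/\varepsilon)_+$. Its score at $e$ is at least $7/8$. The volume estimate of Section II-A gives

$$\mathrm{KL}(\mu_0\|\mathsf m)\le H:=C\log T,\qquad\mathrm{TV}(a\mu_0,\mu_0)\le C\rho(a,e)/\varepsilon.$$

Every probe $\mu$ will be a mixture of left translates of $\mu_0$, with length $|a|=\mathrm{TV}(a\mu,\mu)$. Total variation is convex and $\rho(b^{-1}ab,e)=\rho(a,e)$. Therefore

$$|a|\le C\rho(a,e)/\varepsilon \tag{8}$$

for every such probe, with the same constant.

*Choosing a scale with a small net.* Define

$$\delta_0=1,\qquad\eta_j=\frac{\delta_j^2}{256H},\qquad\delta_{j+1}=\frac{\eta_j}{10},\qquad J=\Bigl\lceil\tfrac12\log_2\log T\Bigr\rceil.$$

Then $\delta_j=(2560H)^{1-2^j}$, so $\log(1/\delta_J)\lesssim\sqrt{\log T}\,\log\log T$.

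Let $V(s)=\mathsf m\{|a|\le s\}$. This function depends only on $\mu$, so the player knows it. By (8), $V(5\delta_J)\ge T^{-C}$. Hence some $j<J$ satisfies

$$V(5\delta_j)\le T^{C/J}\,V(5\delta_{j+1}).$$

Use $(\delta,\eta)=(\delta_j,\eta_j)$. Let $U$ be a maximal subset of $\{|a|\le4\delta\}$ with $|a^{-1}b|>\eta$ for distinct $a,b\in U$. It is an $\eta$-net. The balls of radius $\eta/2=5\delta_{j+1}$ about its points are disjoint and lie in $\{|a|\le5\delta\}$. So $U$ has at most $T^{C/J}$ elements.

*The increment.* Test this configuration. If some $a$ is free, replace $\mu$ by $\mu'=\frac12(\mu+a\mu)$, choose a scale for $\mu'$, and repeat.

By (7), the score at $e$ falls by at most $4\eta$. Left invariance of $\mathsf m$ and Pinsker's inequality give

$$\mathrm{KL}(\mu\|\mathsf m)-\mathrm{KL}(\mu'\|\mathsf m)=\tfrac12\mathrm{KL}(\mu\|\mu')+\tfrac12\mathrm{KL}(a\mu\|\mu')\ge\frac{|a|^2}{2}\ge\frac{\delta^2}{8}.$$

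Relative entropy is nonnegative, so the sum of $\delta^2$ over all replacements is at most $8H$. There are thus at most $8H/\delta_J^2$ replacements. The total loss of score is at most

$$\sum4\eta=\sum\frac{\delta^2}{64H}\le\frac18.$$

The final configuration therefore satisfies (L1) and (L2).

The number of queries in any epoch is $O(H\delta_J^{-4}T^{C/J}\log T)=T^{O(1/\log\log T)}$. Choose $K$ larger than this number and than $C/\delta_J$. Then $1/K\le\eta/2$, and (8) gives (L3). This proves case 1.

### Step 5: Commutative groups, by inflating a Gaussian

Use probes $\mu=\mathcal N(z,\Sigma)$ with $|a|=\|\Sigma^{-1/2}a\|$, which is a length by Pinsker's inequality. Start from $z=0$ and $\Sigma_0=\varepsilon^2I/(8D)$. By Markov's inequality, the initial score is at least $(7/8)^2>3/4$.

The support condition gives $\Psi(0)\lesssim T^{AD}(\det\Sigma)^{-1/2}$. Hence, for some $H=C\log T$,

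$$\Psi(0)\ge\tfrac12\quad\Longrightarrow\quad\log\det\Sigma-\log\det\Sigma_0\le H. \tag{9}$$

Take $\delta=c/\sqrt H$ and $\eta=\delta^4$. There are nets of size $(C/\delta^3)^D$. If $a$ is free, replace the probe by

$$\mu'=\mathcal N\bigl(z+a/2,\ \Sigma+aa^{\top}/4\bigr).$$

We claim that $\mathrm{TV}\bigl(\mu',\frac12(\mu+a\mu)\bigr)\lesssim|a|^4$. After an affine change of variables, the two measures differ in one coordinate only. With $s=|a|/2$, their laws in that coordinate are $\mathcal N(0,1)$ convolved with $\mathcal N(0,s^2)$ and with the uniform law on $\{\pm s\}$. These last two laws share their first three moments, and their fourth moments are at most $3s^4$. Taylor expansion of the translated Gaussian density in $L^1$ proves the claim.

By (7), each replacement lowers the score by at most $C\delta^4$. It raises $\log\det\Sigma$ by $\log(1+|a|^2/4)\ge\delta^2/32$.

For small $c$, the first $\lfloor32H/\delta^2\rfloor+1$ replacements would lose at most $1/4$ of score in total. Carrying out that many would contradict (9). So the process stops earlier, with (L1) and (L2).

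Finally, $\Sigma\succeq\Sigma_0$ gives $|a|\le\sqrt{8D}\,\|a\|/\varepsilon$. The query count and $1/\eta$ are polylogarithmic. So $K=(\log T)^C$ meets all requirements, including (L3). This proves Theorem 5. ∎

## VI. Proof of Theorem 2

Let $K$ be given by Theorem 5 with $A=7/\alpha$. We use case 2 if the identity component of $G$ is commutative, and case 1 otherwise. We may assume $\log T\le K\le T$. In particular, $K$ exceeds any fixed constant once $T_0$ is large. We shall prove the theorem with $\Lambda_T=K^C$.

### Step 1: Regularity of the reward

**Lemma 6.** Let $F\in\mathcal F_B$, $\Delta=\max F-F$ and $0<r\le1$.

(a) $\mathcal M$ is covered by $O(r^{-d})$ compact cells, independent of $F$, on each of which $F$ is within $Cr^\nu$ of a polynomial of degree at most $\lfloor\nu\rfloor$ in fixed local coordinates.

(b) If $d_{\mathcal M}(x,y)\le r$, then $\bigl|\sqrt{\Delta(x)}-\sqrt{\Delta(y)}\bigr|^2\le Cr^\alpha\log(e/r)$.

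*Proof.* Split $F$ by a finite partition of unity. In each chart, truncate the Fourier transform at frequency $1/r$, and multiply by a fixed cutoff equal to $1$ on the support of that piece. Let $F_r$ be the sum of the results. Cauchy–Schwarz in frequency gives

$$\|F-F_r\|_\infty\lesssim r^\nu,\qquad\|F_r\|_{C^k}^2\lesssim\int_0^{1/r}(1+s)^{2k-2\nu-1}\,ds.$$

For $k=\lfloor\nu\rfloor+1$ we get $\|F_r\|_{C^k}\lesssim r^{\nu-k}$. Taylor's formula on cells of diameter $O(r)$ proves (a).

For $k=2$ we get $\|F_r\|_{C^2}\lesssim r^{\alpha-2}\log(e/r)$. Apply (2) to $q=\max F_r-F_r$, and use $|\sqrt\Delta-\sqrt q|^2\le|\Delta-q|\lesssim r^\nu$. This proves (b). ∎

Write $Q=\binom{\lfloor\nu\rfloor+d}{d}$ for the dimension of the polynomial space.

### Step 2: Windows and accuracies

Let $\beta=\max(1,12\sigma_n^2\log T)$. With probability at least $1-2T^{-4}$,

$$\Bigl|\sum_{t\in I}\omega_t\Bigr|\le\sqrt{\beta|I|}\quad\text{for every interval }I\text{ of rounds}. \tag{10}$$

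We work on this event.

For dyadic $h$, put $t_h=\lceil\tau(h)h^{-d/\nu}\rceil$. Let $h_0$ be the smallest dyadic number with $t_{h_0}\le\min(T,h_0/\bar B)$. By (4), every dyadic $h\ge Ch_*$ satisfies this inequality. So if $h_0$ does not exist, then $h_*\gtrsim1$, and playing one fixed arm proves the theorem.

Otherwise set $W=t_{h_0}$. Then

$$T^{-1/2}\le h_0\lesssim h_*,\qquad W\le T,\qquad W\bar B\le h_0,\qquad1+\lambda\le h_0W. \tag{11}$$

The algorithm restarts every $W$ rounds. Fix one window. Let $F$ be its first shape, and define

$$F^*=\max F,\qquad\zeta=\max_{t\text{ in the window}}\|F_t-F\|_\infty,\qquad\Delta_t(x)=F^*-F(g_t^{-1}x).$$

The *cost* of a stretch of play is $\sum_t\Delta_t(\theta_t)$ plus $\lambda$ per switch, counting a switch at its start. The regret exceeds the cost by at most $2\zeta$ per round.

For dyadic $h\ge h_0$, define

$$\varepsilon=(h/K^6)^{1/\alpha}\ge T^{-A},\qquad n=\lceil\beta K^4\tau(h)\rceil.$$

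Call $h$ *valid* if

$$K^3nv\le\varepsilon\quad\text{and}\quad\zeta\le h/K^2.$$

Validity is preserved when $h$ increases. Since $n\lesssim K^5\tau(h)$, every dyadic $h\ge K^C(h_*+\zeta)$ is valid.

By Lemma 6(b), $\sqrt{\Delta_t}$ changes by at most $\sqrt h/K^2$ over distance $\varepsilon$. So for any number $a\ge h$,

$$\Delta_t(x)\le100a,\quad d_{\mathcal M}(x,y)\le\varepsilon\quad\Longrightarrow\quad|\Delta_t(x)-\Delta_t(y)|\le21a/K^2. \tag{12}$$

If $h$ is valid, the frame moves by at most $\varepsilon/K^2$ in $Kn$ rounds. Hence, whenever $a\ge h$, $\Delta_t(x)\le100a$ and $|t-t'|\le Kn$,

$$|\Delta_{t'}(x)-\Delta_t(x)|\le\frac{21a}{K^2},\qquad\bigl|f_{t'}(x)-(F^*-\Delta_t(x))\bigr|\le\frac{22a}{K^2}. \tag{13}$$

**Lemma 7 (One accuracy).** Put $L=K^7$. For each dyadic $h\ge h_0$ there is a routine $\mathcal A(h)$, which may be started at any round of the window, with the following property. If $h$ is valid then, on (10) and outside an event of probability $2T^{-3}$, its first $t$ rounds cost at most $Lh(t+t_h)$ for every $t$.

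Steps 3 and 4 construct the routine and prove the lemma.

### Step 3: Finding one good arm

The search runs through levels $s=1,\frac12,\dots,h$. It maintains a number $\hat m$, initially $-1$, which at the start of level $s$ satisfies

$$F^*-4s\le\hat m\le F^*. \tag{14}$$

Level $s$ uses the $N_s\lesssim s^{-d/\nu}$ cells of Lemma 6(a) with approximation error at most $s/(4(Q+1))$.

A *trial* draws a cell $S$ uniformly at random. It then does the following for $a=1,\frac12,\dots,s$.

1. Choose at most $Q$ points $x_i\in S$ and continuous functions $c_i:S\to[-1,1]$ such that $P=\sum_ic_iP(x_i)$ on $S$ for every polynomial $P$ in the space. Points that maximise the absolute interpolation determinant have this property, by Cramer's rule.
2. Pull each $x_i$ for $\lceil16Q^2\beta/a^2\rceil$ consecutive rounds, obtaining means $\bar r_i$. Put $\hat f=\sum_ic_i\bar r_i$.
3. Replace $S$ by $\{x\in S:\hat f(x)\ge\hat m-a\}$. End the trial if this set is empty.

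If $S$ survives stage $a=s$, the trial outputs a maximiser $\hat x$ of $\hat f$ on $S$ and the value $\hat f(\hat x)-s$. A trial lasts $O(\beta/s^2)$ rounds, which is at most $n$.

Let $t_0$ be the first round of the trial. We claim that, on the set $S$ entering stage $a$,

$$\Delta_{t_0}\le8a,\qquad\bigl|\hat f-(F^*-\Delta_{t_0})\bigr|\le a. \tag{15}$$

The first inequality is clear for $a=1$. Given the first inequality, the error of $\hat f$ has three parts:

- noise contributes at most $a/4$, by (10);
- polynomial approximation of $F\circ g_{t_0}^{-1}\in\mathcal F_B$ contributes at most $s/4$;
- motion and deformation contribute at most $22Qa/K^2\le a/2$, by (13).

This proves the second inequality. By (14), every survivor then has $\Delta_{t_0}\le4s+2a$. This is at most $8(a/2)$ when $a\ge2s$, which completes the induction.

By (15), every output has $\Delta_{t_0}(\hat x)\le6s$ and value at most $F^*$. A zero of $\Delta_{t_0}$ is never removed. So if the cell contains one, the trial outputs a value of at least $F^*-2s$. Whatever the current frame, this happens with conditional probability at least $1/N_s$.

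Level $s$ runs $\lceil5N_s\log T\rceil$ trials and then replaces $\hat m$ by the largest value output, if there is one. Except with probability $T^{-5}$, this gives (14) with $s/2$ in place of $s$.

After level $h$, the routine repeats level-$h$ trials until one outputs an arm $x_0$. Except with probability $T^{-5}$, this takes at most $\lceil5N_h\log T\rceil$ trials. Let $t_1$ be the next round. By (13),

$$\Delta_{t_1}(x_0)\le7h,\qquad F^*-4h\le\hat m\le F^*. \tag{16}$$

By (13) and (15), a trial costs $O(\beta/s+\lambda\log T)=O(nh)$. The whole search therefore costs $O(Kh^{-d/\nu}nh)$.

### Step 4: Holding on to it

Define the soft threshold

$$\varphi(y)=\min\Bigl\{1,\ \Bigl(2+\frac{y-\hat m}{8h}\Bigr)_+\Bigr\}.$$

By (16), $\varphi(y)=1$ for $y\ge F^*-8h$, and $\varphi(y)=0$ for $y\le F^*-20h$.

To *query* an arm $x$, pull it up to $n$ times. If after $i$ pulls the mean reward satisfies $\bar r_i+\sqrt{\beta/i}<\hat m-17h$, stop and answer $0$. Otherwise answer $\varphi(\bar r_n)$. An epoch consists of at most $K$ queries, so it lasts at most $Kn$ rounds.

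Let $t_k$ be the first round of the current epoch, and put $\Delta=\Delta_{t_k}(x)$. We claim that the answer is within $3/K^2$ of $\varphi(F^*-\Delta)$, and that the query costs $O(nh)$.

*Case $\Delta\le50h$.* By (13), all mean rewards are within $22h/K^2$ of $F^*-\Delta$. An early stop implies $F^*-\Delta<\hat m-16h$, so the answer $0$ is exact. Otherwise $|\bar r_n-(F^*-\Delta)|\le23h/K^2$, and $\varphi$ is $1/(8h)$-Lipschitz. The cost is at most $51nh+\lambda=O(nh)$.

*Case $\Delta>50h$.* By (13) with $a=\Delta$, all mean rewards are at most $F^*-0.9\Delta$. The stopping threshold is at least $F^*-21h>F^*-0.5\Delta$. So the query stops within $\lceil25\beta/\Delta^2\rceil\le n$ pulls and correctly answers $0$. Its cost is $O(\beta/h+\lambda)=O(nh)$.

The routine now plays the tracking game on $G$, answering a query $w$ by querying the arm $wx_0$. The unknowns of the game are

$$\Phi(w)=\varphi\bigl(F(g_{t_1}^{-1}wx_0)\bigr),\qquad\gamma_k=g_{t_k}g_{t_1}^{-1}.$$

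By the claim, each answer is within $3/K^2$ of $\Phi(\gamma_k^{-1}w)$. By (12) and (16), $\Phi=1$ on the ball of radius $\varepsilon$. Validity gives $\rho(\gamma_k,\gamma_{k+1})\le\varepsilon/K^2$. So case 1 of Theorem 5 applies.

If the identity component is commutative, the routine plays on the Lie algebra instead. Write $\gamma_{k+1}\gamma_k^{-1}=\exp\xi_k$ with $\|\xi_k\|\le C\varepsilon/K^2\le\varepsilon/K$. Then $\gamma_k=\exp\tilde\gamma_k$, where $\tilde\gamma_k=\sum_{j<k}\xi_j$ has norm at most $T$. Put

$$\chi(\xi)=(1-\|\xi\|/T^3)_+,\qquad\tilde\Phi(\xi)=\chi(\xi)\,\Phi(\exp\xi).$$

Answer a query $\xi$ by $\chi(\xi)$ times the answer at $\exp\xi$. This is within $3/K^2+T^{-2}\le1/K$ of $\tilde\Phi(\xi-\tilde\gamma_k)$. Moreover, $\tilde\Phi\ge7/8$ on the ball of radius $\varepsilon$, and it vanishes outside the ball of radius $T^3\le T^A$. So case 2 applies.

In both cases, every completed epoch is won, except with probability $T^{-3}$. A positive answer requires $n$ pulls. So each completed epoch lasts at least $n$ rounds, while any epoch costs $O(Knh)$. Including the search, the first $t$ rounds cost at most

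$$CKh\bigl(t+nh^{-d/\nu}\bigr)\le Lh(t+t_h).$$

This proves Lemma 7. ∎

### Step 5: Unknown speed

The learner does not know which accuracies are valid. However, motion preserves the maximum value, so a failing run can be recognised from its rewards.

In each window the algorithm proceeds as follows.

1. Run $\mathcal A(h)$ for $h=1,\frac12,\dots,h_0$, giving each run at most $t_h$ rounds.
2. Run $\mathcal A(h)$ afresh for $h=h_0,2h_0,\dots,1$, with no time limit.
3. If rounds remain, play one fixed arm.

Every run is monitored. At its start, let $\bar m$ be the largest of $-1$ and the numbers $\bar r_I-\sqrt{\beta/|I|}$. Here $I$ ranges over intervals of past rounds in the window, and $\bar r_I$ is the mean reward on $I$. By (10), $\bar m\le F^*+\zeta$.

Let $c(t)$ be the cost of the first $t$ rounds of the run. Let $\hat c(t)$ be the observable quantity obtained by replacing each $\Delta_i(\theta_i)$ in $c(t)$ by $\bar m-r_i$. The run is aborted as soon as $\hat c(t)>3Lh(t+t_h)$. Since $t_h\ge h^{-2}$, we have $\sqrt{\beta t}\le Lh(t+t_h)$, and so

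$$\bigl|\hat c(t)-c(t)-t(\bar m-F^*)\bigr|\le t\zeta+Lh(t+t_h). \tag{17}$$

By Lemma 7 and (17), a run with valid $h$ is never aborted.

Let $h_1$ be the smallest valid dyadic number in $[h_0,1]$. If there is none, put $h_1=2$. In both cases,

$$\max(h_0,\zeta)\le h_1\le K^C(h_*+\zeta).$$

We show that every run costs $O(Lh_1W)$.

*Valid runs in the first pass.* Each costs at most $2Lht_h\le4Lh_0W$, because $h\tau(h)h^{-d/\nu}$ decreases in $h$. After the run at $h_1$, Lemma 7 and (10) give

$$\bar m\ge F^*-2Lh_1-\zeta-2\sqrt\beta\,h_1\ge F^*-3Lh_1.$$

If $h_1=2$, the bound $\bar m\ge F^*-3Lh_1$ holds from the start.

*Invalid runs in either pass.* These have $h<h_1$, and they begin after the preceding bound on $\bar m$ is in force. Before its last round, such a run has not been aborted. Since $t,t_h\le W$, (17) bounds its cost up to that point by $CLh_1W$. The last round adds at most $2+\lambda\le2h_0W$.

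*The final run.* If $h_1\le1$, the second-pass run at $h_1$, if reached, continues to the end of the window and costs at most $2Lh_1W$. If $h_1=2$, the fixed arm costs at most $2W+\lambda=O(h_1W)$.

### Step 6: Summing over windows

A window contains $O(\log T)$ runs. Its regret is therefore at most $K^CW(h_*+\zeta)$.

There are at most $2T/W$ windows, and their values of $\zeta$ sum to at most $B_T$. By (11),

$$R_T\le K^C(2Th_*+WB_T)\lesssim K^C\,Th_*.$$

At most $T$ runs are started in total, so all exceptional events together have probability $O(T^{-2})$. On those events, $R_T\le T(2+\lambda)$. By (11), they add $O(1+\lambda)=O(Th_*)$ to the expectation. This proves Theorem 2. ∎

## VII. Discussion and Open Problems

### A. Summary

The dimension enters the regret exponents only through global search. A search is needed at the start and after the shape has changed, but not after the frame has moved. Following the frame at accuracy $h$ takes $T^{o(1)}$ queries each time it travels a distance $h^{1/\alpha}$.

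The tracking exponent stops improving at $\nu=2$. Beyond that point the hardest instance is an ordinary quadratic peak, which no amount of smoothness excludes.

### B. Open problems

**(O1) Logarithmic factors for non-commutative groups.** For $G=\mathrm{SO}(3)$ we determine the exponents, but a factor $T^{O(1/\log\log T)}$ separates the bounds. It comes from the choice of scale in Section V, Step 4. A polylogarithmic form of case 1 of Theorem 5 would make the gap polylogarithmic.

**(O2) Non-rigid flows.** The proof uses a finite-dimensional group with an invariant measure. We do not know whether a dimension-free exponent survives when the reward is carried by an arbitrary incompressible flow of speed $v$.

**(O3) Constants and computation.** We have not tracked the dependence on $B$, $\sigma_n$ or the volume, and $\Lambda_T$ depends on $D$. We make no claim of computational efficiency. The Gaussian lock stores only a mean and a covariance, so it is the natural starting point for a practical method.

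**(O4) Unknown deformation.** The algorithm adapts to $v$, but it uses $B_T$ to choose the window length. The price of adapting to both remains open.

## References

[1] Y. Dorn, C. Chen and N. Xie, "Manifold-aware information gain and lower bounds for Gaussian-process bandits on Riemannian quotient spaces," arXiv:2605.13524, 2026.

[2] Y. Dorn, C. Chen and N. Xie, "Geometry-aware multi-armed bandits for antenna beam selection on spheres, tori, SO(3), and reconfigurable intelligent surfaces," arXiv:2605.13005, 2026.

[3] N. Srinivas, A. Krause, S. Kakade and M. Seeger, "Gaussian process optimization in the bandit setting: No regret and experimental design," *ICML*, 2010.

[4] J. Scarlett, I. Bogunovic and V. Cevher, "Lower bounds on regret for noisy Gaussian process bandit optimization," *COLT*, 2017.

[5] S. Salgia, S. Vakili and Q. Zhao, "A domain-shrinking based Bayesian optimization algorithm with order-optimal regret performance," *NeurIPS*, 2021.

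[6] V. Borovitskiy, A. Terenin, P. Mostowsky and M. Deisenroth, "Matérn Gaussian processes on Riemannian manifolds," *NeurIPS*, 2020.

[7] O. Besbes, Y. Gur and A. Zeevi, "Stochastic multi-armed-bandit problem with non-stationary rewards," *NeurIPS*, 2014.

[8] X. Cai and J. Scarlett, "Lower bounds for time-varying kernelized bandits," *AISTATS*, 2025; arXiv:2410.16692.

[9] S. Iwazaki and S. Takeno, "Near-optimal algorithm for non-stationary kernelized bandits," arXiv:2410.16052, 2024.

[10] N. Nguyen, S. Gaucher and C. Vernade, "Non-stationary Lipschitz bandits," arXiv:2505.18871, 2025.

[11] V. Dupač, "A dynamic stochastic approximation method," *Ann. Math. Statist.*, vol. 36, 1965.

[12] R. Combes and A. Proutiere, "Unimodal bandits: Regret lower bounds and optimal algorithms," arXiv:1405.5096, 2014.

[13] X. Liu, D. Baudry, J. Zimmert, P. Rebeschini and A. Akhavan, "Non-stationary bandit convex optimization: A comprehensive study," arXiv:2506.02980, 2025.

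[14] T. Brown, A. Cioba and I. Bogunovic, "Sample-efficient Bayesian optimisation using known invariances," *NeurIPS*, 2024; arXiv:2410.16972.

[15] W. Choi, Y. Tae, J. Lee and S. Hong, "Positioning a movable antenna without CSI: A kernelized bandit under costly movement," arXiv:2609.27226, 2026.

[16] V. Kaimanovich and A. Vershik, "Random walks on discrete groups: Boundary and entropy," *Ann. Probab.*, vol. 11, 1983.

[17] M. Opper and C. Archambeau, "The variational Gaussian approximation revisited," *Neural Comput.*, vol. 21, 2009.

[18] S. Gal, "Search games with mobile and immobile hider," *SIAM J. Control Optim.*, vol. 17, 1979.

[19] B. Awerbuch and R. Kleinberg, "Online linear optimization and adaptive routing," *J. Comput. Syst. Sci.*, vol. 74, 2008.

[20] Y. Liu, Y. Wang and A. Singh, "Smooth bandit optimization: Generalization to Hölder space," *AISTATS*, 2021.

[21] A. Pacchiano, C. Dann, C. Gentile and P. Bartlett, "Regret bound balancing and elimination for model selection in bandits and RL," arXiv:2012.13045, 2020.

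[22] G. Glaeser, "Racine carrée d'une fonction différentiable," *Ann. Inst. Fourier*, vol. 13, 1963.

[23] S. Myers and N. Steenrod, "The group of isometries of a Riemannian manifold," *Ann. of Math.*, vol. 40, 1939.
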